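# The Cost of Reliable Anytime Skeleton Learning on Smoothed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime skeleton learner is reliable if every edge it shows is a true adjacency, so that none has to be withdrawn. We study what this requirement costs on finite data. Our setting is discrete Bayesian networks of bounded degree whose tables are bounded away from zero and randomly perturbed. Neither strong faithfulness nor correlation decay is assumed.

Let there be $n$ variables with $q$ values each, in-degree at most $d$, and $n^\gamma$ records, where $0<\gamma\le1$ and only $n$ grows. We give an anytime algorithm that, with high probability, outputs no false edge and misses only $n^{1-\Omega(1)}$ true edges. It runs in time $n^{\min\{d,\,\log_q(1/\gamma)\}+O(1)}$. Conversely, if small perturbations and small table entries are allowed, every reliable learner with constant recall solves noisy sparse parity of order $\min\{d,\log_q(1/\gamma)\}-O(1)$. Under the usual hardness hypothesis for that problem, the optimal time exponent is therefore $\Theta(\min\{d,1+\log_q(1/\gamma)\})$. For statistical-query learners the lower bound is unconditional and comes within an additive constant of our exponent.

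## Introduction

Skeleton Learning (SL) asks which pairs of variables are directly linked in the causal graph behind a dataset. Its output decides which interventions are worth running, so a false edge is expensive. Ding et al. (2020) argued that an anytime SL algorithm should be *reliable*: its edges should be correct (precision) and should stay in the output (persistency). They proved that their algorithm REAL converges to the correct skeleton given faithfulness, correct conditional independence (CI) tests and infinite data. This leaves open whether reliability can be had efficiently from a finite dataset.

Two obstacles arise. The first is *statistical*. In a large network, some dependencies are too weak to detect even when the parameters are random (see Uhler et al. 2013). An overlooked common parent then produces a false edge. The second is *computational*. Suppose that $U$ and $V$ are noisy copies of the sum modulo $q$ of $j$ uniform columns. They are clearly dependent, and no test involving fewer than $j$ of those columns shows why. This is a noisy form of the multi-column functional dependencies that REAL sets aside. Searching all $n^d$ parent sets would expose it, but that is the cost which local algorithms are meant to avoid.

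Perturbing the tables makes such a forged edge unlikely at any one place. Reliability, however, concerns all $n$ places at once. With $N$ records, a forgery of order $j$ needs about $q^{j+1}$ parameters to fall in windows of width $N^{-1/2}$. It can therefore occur somewhere in the network until $j$ reaches about $\log_q(\log n/\log N)$.

In this paper we show that this number governs the cost of reliability. For smoothed networks of bounded degree with positive tables (Definition 1), our contributions are as follows.

1. We give an anytime algorithm, SPA (Screen, Propose, Audit), that with high probability outputs no false edge and misses $o(n)$ true edges, using $n^\gamma$ records for any fixed $\gamma\in(0,1]$. Its time exponent is at most $\log_q(1/\gamma)+6$, whatever the degree.
2. We prove that the logarithmic growth of this exponent is necessary. The bound is unconditional for statistical-query learners, and holds for all learners if noisy sparse parity is hard.
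3. We show that the cost is due to reliability. If $\varepsilon n$ expected errors of either kind are tolerated, then $O(\log n)$ records and $O(n^2\log n)$ time suffice.

The results are asymptotic and their constants are large. We report no experiments. All proofs follow the references.

## Approach

### Preliminaries

A dataset consists of i.i.d. records from a Bayesian network on a DAG $G$ with $n$ variables, all observed. In-degrees are at most $d\ge1$ and total degrees are at most $\Delta\ge d$. Variable $x$ takes a value $X_x\in\{1,\dots,c_x\}$, where $2\le q\le c_x\le c$. The table $\theta_y$ of a variable $y$ has one *row* for each configuration of its parents $pa(y)$.

The *family* of $y$ is $fa(y)=pa(y)\cup\{y\}$. The *blanket* $MB(x)$ consists of the other members of the families that contain $x$. It has at most $D=\Delta d$ elements.

**Definition 1 (smoothed network).** A smoothed network is an arbitrary fixed $G$ with random tables such that:

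- every table entry is at least $\delta>0$;
- for every $y$ with parents, the law of $\theta_y$ given the other tables has density at most $\kappa$ relative to the uniform law on tables of that shape.

For example, take any tables with entries at least $2\delta$. Add to each an independent uniform perturbation with zero row sums and entries in $[-\delta,\delta]$.

The parameters $q,c,d,\Delta,\delta,\kappa,\gamma$ are known constants, and $n$ is large. Implied constants may depend on these parameters. The time exponents that we compare are given explicitly. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$ over the tables, the records and the algorithm's coins.

**Definition 2 (dependence).** For disjoint $\{x\},T,S$, let

$$\mathrm{Dep}(x,T\mid S)=\max\left|\log\frac{P(a,b,s)\,P(a',b',s)}{P(a,b',s)\,P(a',b,s)}\right|,$$

where $a,a'$ range over values of $x$, $b,b'$ over values of $T$, and $s$ over values of $S$. We write $\widehat{\mathrm{Dep}}_m$ for the same quantity computed from the first $m$ records, taken to be infinite if a cell is empty.

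We use three elementary facts.

**(F1)** Every configuration of $i$ variables has probability at least $\delta^i$. This follows by conditioning in topological order.

**(F2)** $\mathrm{Dep}(x,T\mid S\cup T')\le\mathrm{Dep}(x,T\cup T'\mid S)$, and $\mathrm{Dep}(x,T\mid S)=0$ if $S\supseteq MB(x)$. Also, $\mathrm{Dep}(x,z\mid S)$ has the same value for all $S\supseteq MB(x)\setminus\{z\}$. We call this value $\mathrm{Dep}^*(x,z)$. It is symmetric in $x$ and $z$.

**(F3)** Let $m\ge K\log n$ for a large constant $K$. With probability at least $1-1/n$, every $\widehat{\mathrm{Dep}}_m$ involving at most $2D+2$ variables has error $O(\sqrt{\log n/m})$. This follows from (F1) and Hoeffding's inequality.

### Approach Overview

SPA first *screens* pairs of variables and *proposes* a blanket for each variable, using only a small part of the records. Most proposals are right, but we do not know which. It then *audits* the proposals on all the records, with tests of order about $\log_q(1/\gamma)$. An edge is inserted only when every proposal near it has passed.

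### Conditioning Sets Chosen from Data

There are about $n^D$ possible proposals for each variable. A union bound over them would make the audit order depend on the degree. We avoid it by noting that a choice made from $M$ records cannot be tuned to a table more finely than $M^{-1/2}$.

**Lemma 1 (resolution).** Fix $y$, a set $T\subseteq pa(y)$ of size $h\ge1$, and $x\in fa(y)\setminus T$. Call $S$ *admissible* if $|S|\le 2D$, $S$ is disjoint from $T\cup\{x\}$, and $y\in S\cup\{x\}$. Let $S$ be computed in any way from $M\ge0$ records and independent coins. Then for every $t>0$,

$$\Pr\big[S\text{ is admissible and }\mathrm{Dep}(x,T\mid S)\le t\big]=O\Big(\big(t\sqrt{M+1}\big)^{(q-1)(q^h-1)}\Big).\quad■$$

The case $M=0$, $h=1$ gives a fourth fact.

**(F4)** Fix $x,z$ and a set $S$ of at most $2D$ other variables. If $x$ and $z$ are adjacent or have a common child in $S$, then $\Pr[\mathrm{Dep}(x,z\mid S)\le t]=O(t)$.

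### Blanket Proposer

Without correlation decay, a variable may be correlated with almost every other one. We remove such correlations by regressing on a few random *reference columns*. The regression might also cancel a true edge. The next lemma will rule this out for most edges, because the reference columns carry almost no information about a typical table.

Write $X_{<u}$ for the variables before $u$ in a fixed topological order. This order is used only in the analysis.

**Lemma 2 (reference columns).** Fix the tables and a set $R$, and let $I_u=I(X_u;X_R\mid X_{<u})$. Then $\sum_u I_u\le|R|\log c$. For $u\notin R$, let $P_Z$ be the law of $Z=(X_{<u},X_R)$, and let $P'_Z$ be its law after $\theta_u$ is replaced by any table. Then $KL(P'_Z\|P_Z)\le I_u/\delta$. ■

Let $\phi_x=1$ if $X_x=1$, and $\phi_x=-1$ otherwise. Given $\varepsilon$ and a large constant $K$, put

$$M=\lceil K\varepsilon^{-4}\log n\rceil,\qquad r=\lceil\varepsilon^2n/M\rceil,\qquad \Lambda=\varepsilon^{-9}\log^2n.$$

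Let $\hat E$ denote the average over the first $M$ records.

**Algorithm 1: Propose($\varepsilon$)**

1. Draw $r$ variables uniformly and independently to form $R$.
2. For each variable $w$, start with $f=0$ and write $g=(\phi_w-f)/2$. While some $x\in R$ has $|\hat E[g\phi_x]|\ge\varepsilon$, take the first such $x$, add $\varepsilon\,\mathrm{sign}(\hat E[g\phi_x])\,\phi_x$ to $f$, and clip $f$ to $[-1,1]$. Call the final residual $g_w$.
3. Join $w$ to every $u\ne w$ with $|\hat E[g_w\phi_u]|\ge\varepsilon$. Then delete all edges at vertices of degree above $\Lambda$. Let $C(x)$ be the set of other vertices within distance two of $x$.
4. Let $B_x$ be a smallest $B\subseteq C(x)$, with $|B|\le D$, such that $\widehat{\mathrm{Dep}}_M(x,T\mid B)\le\varepsilon/2$ for all $T\subseteq C(x)\setminus B$ with $|T|\le D$. If there is none, let $B_x=\emptyset$.

**Theorem 1 (proposals).** Let $n^{-1/(50D)}\le\varepsilon\le\delta/8$. On every smoothed network, Propose runs in time $O(n^2M)$, and the expected number of $x$ with $B_x\ne MB(x)$ is $O(\varepsilon n)$. ■

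**Corollary 1 (learning without reliability).** For every fixed $\varepsilon>0$, the skeleton of a smoothed network can be learned with at most $\varepsilon n$ false or missing edges in expectation, from $O(\log n)$ records in time $O(n^2\log n)$. ■

### Auditor

Now let there be $N=\lceil n^\gamma\rceil$ records. Let $h$ be the least integer with

$$\gamma(q-1)(q^h-1)>2,$$

and put

$$k=\min\{h+1,d\},\qquad t=N^{-1/2}\log n,\qquad L=\lceil7/\gamma\rceil,\qquad \varepsilon=n^{-\xi}.$$

Here $\xi>0$ is a constant small enough that $\xi<\min\{\gamma/6,\,1/(50D)\}$ and

$$(\gamma/2-2\xi)(q-1)(q^h-1)>1.\tag{1}$$

In particular, $M\le N$.

**Definition 3 (audit).** A variable $x$ *passes* if $\widehat{\mathrm{Dep}}_N(x,T\mid B_x)\le t$ for every set $T$ of at most $k$ variables outside $B_x\cup\{x\}$.

The order $k$ may be far below the size of a family. Even so, passing implies that $B_x$ shields $x$ from the whole network.

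**Lemma 3 (shielding).** W.h.p., every $x$ with $B_x=MB(x)$ passes, and every $x$ that passes has $\mathrm{Dep}^*(x,z)=O(\sqrt t)$ for all $z\notin B_x\cup\{x\}$. ■

### Cancelled Parents

Shielding is not yet enough. A parent with a large effect on $x$ can be absent from $B_x$, because a common child cancels that effect in $\mathrm{Dep}^*$. We cannot exclude such cancellations, but we can exclude long chains of them.

**Definition 4.** An edge $a\to b$ is *faint* if $\mathrm{Dep}^*(a,b)\le t^{1/3}$. Its *strength* is the maximum of $|\log\theta_b(e\mid z)-\log\theta_b(e\mid z')|$, over values $e$ and parent configurations $z,z'$ that differ only at $a$.

**Lemma 4 (strong parents are near).** Let $\sigma=2(4\Delta)^Lt^{1/3}$. W.h.p., the endpoints of every edge of strength at least $\sigma$ are joined in the skeleton by a path of at most $2^L$ edges, none of which is faint. ■

### Anytime Skeleton Growing

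**Algorithm 2: SPA**

1. Run Propose($\varepsilon$).
2. For each pair $u,v$ with $v\in B_u$, in any order, until interrupted:
   - Let $W$ be the set of variables reachable from $u$ or $v$ in at most $2^L$ steps, where a step goes from $x$ to a member of $B_x$.
   - If some member of $W$ fails the audit, skip the pair.
   - Output $u$–$v$ if $\widehat{\mathrm{Dep}}_N(u,v\mid S)>\varepsilon/2$ for every $S\subseteq W\setminus\{u,v\}$ with $|S|\le d$.

SPA never removes an edge, so it is persistent by construction.

**Theorem 2 (reliability).** Fix $0<\gamma\le1$. On every smoothed network, SPA with $\lceil n^\gamma\rceil$ records has the following properties.

- *Precision.* W.h.p., it outputs no false edge during the entire run.
- *Recall.* W.h.p., the completed run misses at most $n^{1-\xi/2}$ edges.
- *Time.* After $O(n^{2+\gamma})$ time for Step 1, it decides each of at most $Dn$ pairs in time $O(n^{k+\gamma})$. The total is $O(n^{k+1+\gamma})$, where

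$$k+1+\gamma\le\min\{d,\log_q(1/\gamma)\}+6.\quad■$$

## Lower Bounds

We now show that a search of about the audit's order is unavoidable. In this section all variables have $q$ values, which we identify with $\mathbb Z_q$.

**Definition 5 (noisy $j$-parity).** We receive independent examples $(\mathbf x,y)$ with $\mathbf x$ uniform in $\mathbb Z_q^\nu$. In the *null* case, $y$ is uniform and independent of $\mathbf x$. In the *planted* case there is an unknown set $S$ of size $j$. Then $y$ equals $Z_S=\sum_{i\in S}x_i$ with probability $1/2$, and is uniform otherwise. The task is to distinguish the two cases with constant advantage.

The *sparse parity hypothesis* states that there is an $a=a(q)>0$ such that, for every $j\ge2$, this task cannot be solved in time $O(\nu^{aj})$. For $q=2$ it is a standard assumption; see Valiant (2015) for algorithms.

**Definition 6.** For fixed $\alpha\in(0,1)$, a learner is *$\alpha$-reliable* if both of the following hold on every sufficiently large smoothed network:

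- it outputs a false edge with probability at most $\alpha/4$;
- if $G$ has at least $n/4$ edges, it outputs at least an $\alpha$ fraction of them in expectation.

SPA is $\alpha$-reliable for every $\alpha$.

A *statistical-query* learner (Kearns 1998) sees no records. It submits functions from records to $[-1,1]$ and receives their expectations to within $N^{-1/2}$. Its guarantees must hold however these errors are chosen.

**Theorem 3 (forged edges).** Let $\delta\le1/(4q)$, and let $\kappa$ be at least a constant $\kappa_0(q,d)$. Suppose that $2\le j\le d$ and

$$\gamma(q-1)q^j<1.$$

(a) An $\alpha$-reliable learner that uses $\lceil n^\gamma\rceil$ records and time $O(n^b)$ yields an algorithm for noisy $j$-parity with time $O(\nu^{\max\{b,2\}})$.

(b) No $\alpha$-reliable statistical-query learner makes only $o(n^{j-\gamma})$ queries. ■

For the largest such $j$, the audit order of SPA satisfies $k\le j+4$.

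**Corollary 2 (cost of reliability).** Assume the sparse parity hypothesis, and let $\delta,\kappa$ be as in Theorem 3. The infimum of the time exponents of $\alpha$-reliable learners that use $\lceil n^\gamma\rceil$ records is

$$\Theta\big(\min\{d,\;1+\log_q(1/\gamma)\}\big),$$

with constants that depend only on $q$. ■

## Related Work

The reliability requirement is due to Ding et al. (2020). Our positivity assumption excludes the exact functional dependencies that they also treat, so these must be removed beforehand. Learning blankets first goes back to Margaritis and Thrun (2000), and candidate screening to Friedman, Nachman and Pe'er (1999).

Independence-based methods are usually analyzed with a CI oracle, as in the test-count bounds of Franquesa Monés, Zhang and Uhler (2026), or under strong faithfulness (Kalisch and Bühlmann 2007). Their time exponents grow with a degree or a clique size.

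The closest work on false positives is by Jahn et al. (2026). They control a false discovery rate in linear Gaussian models under a weak faithfulness condition, given a subroutine that returns a supergraph of the undirected graph. They also show that limiting chains of collider cancellations keeps true neighbors close in that graph. Lemma 4 is a quantitative discrete counterpart of this idea. We assume no such subroutine, and we exclude even a single false edge.

Markov random fields with interactions of order $j$ can be learned in time about $n^j$ (Hamilton, Koehler and Moitra 2017; Klivans and Meka 2017), and noisy parity is the known worst-case barrier. The second half of the proof of Lemma 3 adapts the argument of Bresler (2015) and Hamilton et al., which shows that an incomplete blanket is exposed by a single factor.

Kalai, Samorodnitsky and Teng (2009) showed that smoothing removes the parity barrier when learning decision trees over product distributions. Chandrasekaran and Klivans (2025) did so for juntas over Markov random fields. Theorem 3 shows that part of the barrier survives smoothing once reliability is required. That more data can buy time is known for other problems (Decatur, Goldreich and Ron 2000).

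Several of our tools are borrowed. Lemma 1 combines the max-information principle of Dwork et al. (2015) with the coding bound of Krichevsky and Trofimov (1981). Lemma 2 is related to the pinning lemma (Montanari 2008). The clipped regression follows Trevisan, Tulsiani and Vadhan (2009). Theorem 3(b) uses the orthogonality argument of Blum et al. (1994).

## Conclusions

On smoothed positive networks of bounded degree, reliable anytime SL is possible from any fixed positive power $n^\gamma$ of records. Under the sparse parity hypothesis, its optimal time exponent grows like $\log(1/\gamma)$ until it reaches the order of the in-degree. It remains open whether the upper bound extends to unbounded out-degree or to $n^{o(1)}$ records.

## Supplementary Material: Proofs

### Proof of Lemma 1

We may assume that $t\sqrt{M+1}\le1$. Condition on the coins and on all tables except $\theta_y$. At the cost of a factor $\kappa$, let $\theta_y$ be uniform, so that its rows are independent.

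Write $\mathbf1$ for an all-ones configuration. For each configuration $b\ne\mathbf1$ of $T$, *select* the row $\vartheta_b$ of $\theta_y$ in which $T=b$, $x=2$ if $x\ne y$, and all other parents equal 1. This selects $J\ge q^h-1$ rows, and the selection does not depend on $S$. Condition on all the other rows.

*A fixed set.* Fix an admissible $S$. Let $p(e,b)$ be the probability that $y=e$, $T=b$, $S\setminus\{y\}=\mathbf1$, and $x=2$ if $x\neq y$. For $b\ne\mathbf1$, the factorization gives

$$p(e,b)=A_{e,b}+w_{e,b}\,\vartheta_b(e),$$

where $A_{e,b}$ and $w_{e,b}$ do not involve the selected rows. The coefficient $w_{e,b}$ is the probability of a configuration of $pa(y)\cup(S\setminus\{y\})$ in the network where $y$ is forced to equal $e$. As in (F1), $w_{e,b}\ge\delta^{2D+d}$. Cells with $T=\mathbf1$, and cells with $x=1$ when $x\ne y$, do not involve the selected rows.

Take two choices $\vartheta,\vartheta'$ of the selected rows that both give $\mathrm{Dep}(x,T\mid S)\le t$. Fix $b\ne\mathbf1$ and let $\lambda_e=\log(p(e,b)/p'(e,b))$. We claim that $|\lambda_e|\le2t$ for all $e$.

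- If $x\ne y$, use the odds ratio for $x\in\{1,2\}$ and $T\in\{\mathbf1,b\}$ at $y=e$. Its other three cells are fixed, which proves the claim.
- If $x=y$, the odds ratios for $y\in\{e,e'\}$ and $T\in\{\mathbf1,b\}$ give $|\lambda_e-\lambda_{e'}|\le2t$. The sign of $\lambda_e$ is that of $\vartheta_b(e)-\vartheta'_b(e)$, and these differences sum to zero. So some $\lambda_e$ is nonnegative and some is nonpositive, which proves the claim.

Since $|p-p'|\le|\log(p/p')|$ for $p,p'\in(0,1]$, each selected row is confined to a set of diameter $O(t)$. The bad choices of $\vartheta$ therefore have measure $O(t^{(c_y-1)J})$, uniformly in $S$.

*A data-dependent set.* Let $\pi$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. We use the pointwise Krichevsky–Trofimov bound (see Xie and Barron 2000). For all probability vectors $\mu$ on $c_y$ values and all counts with $\sum_e m_e\le M$,

$$\prod_e\mu_e^{m_e}\le O\big((M+1)^{(c_y-1)/2}\big)\int\prod_e\eta_e^{m_e}\,\pi(d\eta).$$

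The likelihood of the records contains one such product for each selected row, and its remaining factors do not involve $\vartheta$. Let $Q$ be the law of the records when the selected rows are drawn independently from $\pi$. Then

$$P_\vartheta(\text{data})\le O\big((M+1)^{(c_y-1)J/2}\big)\,Q(\text{data})$$

for every $\vartheta$. Since $Q$ does not depend on $\vartheta$, we may fix the data, and hence $S$, and integrate over $\vartheta$ first. The result is $O\big((t\sqrt{M+1})^{(c_y-1)J}\big)$. Finally, $(c_y-1)J\ge(q-1)(q^h-1)$. ■

### Proof of Lemma 2

The chain rule gives $\sum_uI_u=H(X_R)\le|R|\log c$.

For the second claim, fix $X_{<u}$. Let $K_a$ be the law of $X_R$ given also $X_u=a$. It does not depend on $\theta_u$. Let $\mu$ and $\mu'$ be the relevant rows of the old and new tables, and put $\bar K=\sum_a\mu_aK_a$. By convexity and $\mu_a\ge\delta$,

$$KL\Big(\sum_a\mu'_aK_a\,\Big\|\,\bar K\Big)\le\max_aKL(K_a\|\bar K)\le\frac1\delta\sum_a\mu_aKL(K_a\|\bar K).$$

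Average over $X_{<u}$, whose law is unchanged. ■

### Proof of Theorem 1

*Residuals.* Each update in Step 2 lowers $\hat E(\phi_w-f)^2$ by at least $4\varepsilon^2-\varepsilon^2$, and clipping cannot raise it. This quantity starts at 1, so there are at most $\varepsilon^{-2}$ updates. All residuals therefore lie in a fixed family of at most $n(2n+1)^{\varepsilon^{-2}}$ functions with values in $[-1,1]$.

With probability $1-O(1/n)$, the following three statements hold.

- (i) $|\hat E[g\phi_u]-E[g\phi_u]|\le\varepsilon$ for all $u$ and all $g$ in this family. This follows from Hoeffding's inequality.
- (ii) All estimates in Step 4 have error below $\varepsilon/4$. This is (F3).
- (iii) Each $g_w$ has $O(\varepsilon^{-8}\log^2n)$ *partners*, meaning variables $u$ with $|\hat E[g_w\phi_u]|\ge\varepsilon$.

To prove (iii), fix the records. A function with $m$ partners has none in $R$ with probability at most $e^{-rm/n}$. By a union bound, every member of the family with no partner in $R$ has $O(\varepsilon^{-2}(n/r)\log n)$ partners. The stopping rule makes $g_w$ such a member.

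Failures of (i)–(iii) add only $O(1)$ to the expected counts below.

*Few true edges are missed.* Fix $R$. By Lemma 2, only $O(r)=O(\varepsilon n)$ variables lie in $R$ or have $I_u>\delta^3/8$. Discard the $O(\varepsilon n)$ edges that touch them, and let $w\to u$ be a remaining edge.

Regard $g=g_w=(\phi_w-f)/2$ as a fixed function. Here $f$ depends only on $X_R$, and $g\phi_w=(1-f\phi_w)/2\in[0,1]$. We have $|E[\phi_w\mid X_{<w}]|\le1-2\delta$. So if $X_w$ and $X_R$ were independent given $X_{<w}$, then $E[g\phi_w]$ would be at least $\delta$. Pinsker's inequality now gives

$$E[g\phi_w]\ge\delta-\sqrt{I_w/2}\ge3\delta/4.$$

Let $A_g(\theta')$ be the value of $E[g\phi_u]$ when $\theta_u$ is replaced by $\theta'$. This function is affine in $\theta'$. Let $\theta^*$ be a fixed table that forces $\phi_u=\phi_w$. Since $g\phi_w$ is a function of $Z=(X_{<u},X_R)$, Lemma 2 and Pinsker's inequality give

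$$A_g(\theta^*)\ge3\delta/4-\sqrt{I_u/(2\delta)}\ge\delta/2.$$

If Step 3 does not join $w$ to $u$, then by (i) the following event occurs:

$$\mathcal E_{wu}:\qquad A_{g_w}(\theta^*)\ge\delta/2\quad\text{and}\quad|A_{g_w}(\theta_u)|<2\varepsilon.$$

We bound the unconditional probability of $\mathcal E_{wu}$ for every edge $w\to u$ with $u\notin R$. The event depends only on the tables and on the $Z$-columns of the $M$ records. Generate these records instead with $\theta_u$ replaced by a fixed table. By Lemma 2 and Pinsker's inequality, this changes the probability by at most $E\sqrt{MI_u/(2\delta)}$.

After the change, $A_{g_w}$ is independent of $\theta_u$ given the other tables. An affine function that takes both a value at least $\delta/2$ and a value below $2\varepsilon\le\delta/4$ on the set of tables has a gradient of norm $\Omega(1)$. So $\mathcal E_{wu}$ confines $\theta_u$ to a slab of width $O(\varepsilon)$, which has probability $O(\varepsilon)$.

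Summing over edges and using Cauchy–Schwarz with Lemma 2, we get

$$\sum_{w\to u}\Pr[\mathcal E_{wu}]=O\big(\varepsilon n+\sqrt{nMr}\big)=O(\varepsilon n).$$

By (iii), only $O(\varepsilon n)$ vertices have degree above $\Lambda$, so pruning loses $O(\varepsilon n)$ more true edges. Each lost edge affects $O(1)$ blankets. Hence $MB(x)\subseteq C(x)$ for all but $O(\varepsilon n)$ variables in expectation.

*Choosing the blanket.* By (F4), all but $O(\varepsilon n)$ variables $x$, in expectation, have $\mathrm{Dep}^*(x,z)>\varepsilon$ for every $z\in MB(x)$. Take such an $x$ with $MB(x)\subseteq C(x)$.

By (ii), the set $MB(x)$ satisfies the condition in Step 4. If $B$ omits some $z\in MB(x)$, then (F2) gives

$$\mathrm{Dep}(x,MB(x)\setminus B\mid B)\ge\mathrm{Dep}^*(x,z)>\varepsilon,$$

so $B$ fails the condition. Thus $B_x=MB(x)$.

*Time.* Steps 2, 3 and 4 take time $O(n\varepsilon^{-2}rM)$, $O(n^2M)$ and $O(n\Lambda^{4D}M)$. Each is $O(n^2M)$ in the stated range of $\varepsilon$. ■

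### Proof of Corollary 1

Run Propose with constant $\varepsilon$. For $v\in B_u$, output $u$–$v$ if $\widehat{\mathrm{Dep}}_M(u,v\mid S)>\varepsilon/2$ for all $S\subseteq(B_u\cup B_v)\setminus\{u,v\}$ with $|S|\le d$.

Suppose that both proposals are right and (F3) holds. A nonadjacent pair is rejected, because $pa(u)$ or $pa(v)$ separates it. By (F4), an adjacent pair is rejected only on an event of probability $O(\varepsilon)$.

The remaining errors number at most $2D+\Delta$ per wrong proposal. Apply Theorem 1 and rescale $\varepsilon$. ■

### Proof of Lemma 3

By (F3), we may assume that all audit estimates have error at most $t$. Then correct proposals pass. Moreover, a passing $x$ has $\mathrm{Dep}(x,T\mid B_x)\le2t$ whenever $|T|\le k$.

*Few members of any family are missing.* For $fa(y)\ni x$, let $T_y=fa(y)\setminus(B_x\cup\{x\})$. We claim that w.h.p. $|T_y|\le k$ for all passing $x$ and all such $y$. This is automatic if $k=d$, so let $k=h+1$.

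There are $O(n)$ triples $(x,y,T)$ with $x\in fa(y)$, $T\subseteq pa(y)\setminus\{x\}$ and $|T|=h$. Apply Lemma 1 to each of them, with $S=(B_x\cup\{y\})\setminus\{x\}$ and threshold $2t$. We have $t\sqrt{M+1}=n^{-\gamma/2+2\xi+o(1)}$. So by (1), w.h.p. every triple with $T\cap B_x=\emptyset$ has $\mathrm{Dep}(x,T\mid S)>2t$.

Suppose that $|T_y|>k$. Then $T_y$ contains such a set $T$. Let $T^+=T\cup(T_y\cap\{y\})$, which has at most $k$ elements. By (F2),

$$\mathrm{Dep}(x,T^+\mid B_x)\ge\mathrm{Dep}(x,T\mid S)>2t.$$

So $x$ does not pass, and the claim follows.

*From families to the whole network.* Let $x$ pass, and write $B=B_x$. Let $X_{-x}$ denote all the other variables, and define

$$P'=P(X_{-x})\,P(X_x\mid X_B),\qquad \Phi=\sum_{y:\,x\in fa(y)}\log\theta_y(X_y\mid X_{pa(y)}).$$

Then $\log(P/P')$ equals $\Phi$, plus a function of $X_{-x}$, plus a function of $(X_x,X_B)$. The last two terms have the same expectations under $P$ and $P'$. Hence

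$$KL(P\|P')+KL(P'\|P)=E_P\Phi-E_{P'}\Phi.$$

The term of $\Phi$ indexed by $y$ is bounded in size by $\log(1/\delta)$, and it depends only on $\{x\}\cup B\cup T_y$. Since $\mathrm{Dep}(x,T_y\mid B)\le2t$, the marginals of $P$ and $P'$ on this set have ratio in $[e^{-2t},e^{2t}]$. Thus $KL(P\|P')=O(t)$.

This divergence is the mean of $KL\big(P(X_x\mid X_{MB(x)})\,\|\,P(X_x\mid X_B)\big)$. Every configuration of $MB(x)\cup B$ has probability at least $\delta^{2D}$. By Pinsker's inequality, the two conditional laws therefore differ by $O(\sqrt t)$ at every configuration.

Their entries are at least $\delta^{D+1}$, so their logarithms also differ by $O(\sqrt t)$. The second law does not depend on any $z\notin B\cup\{x\}$. Hence $\mathrm{Dep}^*(x,z)=O(\sqrt t)$. ■

### Proof of Lemma 4

Call $b$ *marked* if some edge into $b$ is faint. For an edge $a\to b$, only factors that contain both $a$ and $b$ contribute to $\mathrm{Dep}^*(a,b)$. So whether $b$ is marked depends only on the tables of $b$ and its children.

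The proof of Lemma 1 conditions on all tables but one. It shows that, given all tables except $\theta_b$, the variable $b$ is marked with probability $O(t^{1/3})$.

Consider a directed path $b_1\to\dots\to b_L$. Whether $b_2,\dots,b_L$ are marked does not depend on $\theta_{b_1}$. Integrate out $\theta_{b_1}$, then $\theta_{b_2}$, and so on. This shows that all $L$ variables are marked with probability $O(t^{L/3})\le n^{-7/6+o(1)}$. There are $O(n)$ such paths, so w.h.p. none is fully marked.

Let $\ell(b)$ be the largest number of vertices on a fully marked directed path that starts at $b$, with $\ell(b)=0$ if $b$ is unmarked. We have just shown that $\ell(b)<L$ for all $b$. It remains to prove the following statement by induction on $\ell(b)$:

> If $a\to b$ has strength $s\ge2(4\Delta)^{\ell(b)}t^{1/3}$, then $a$ and $b$ are joined by a path of at most $2^{\ell(b)}$ non-faint edges.

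If the edge is not faint, it is itself such a path. This covers the case $\ell(b)=0$.

Suppose that it is faint. Take $e,z,z'$ that attain its strength. Rows sum to one, so for some $e'$ the difference $\log\theta_b(e'\mid z)-\log\theta_b(e'\mid z')$ has the opposite sign. Fix the remaining variables arbitrarily. The resulting log odds ratio of $a$ and $b$ consists of a term of size at least $s$ from $\theta_b$, plus one term for each common child of $a$ and $b$.

The total has size at most $t^{1/3}\le s/2$. So some common child $y$ contributes a term of size at least $s/(2\Delta)$. This term is a difference of two increments of $\log\theta_y$ in $a$, and also a difference of two increments in $b$. Hence $a\to y$ and $b\to y$ both have strength at least $s/(4\Delta)$.

Since $b$ is marked, $\ell(y)\le\ell(b)-1$. Apply the induction hypothesis to both edges and concatenate the two paths. ■

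### Proof of Theorem 2

W.h.p., the conclusions of Lemmas 3 and 4 hold and all estimates from $N$ records have error at most $t$. Assume that this is so.

*Precision.* Let $u,v$ be nonadjacent, and suppose that every member of $W$ passes. By symmetry, assume that $v$ is not a descendant of $u$. Let $S$ be the set of parents of $u$ whose edges into $u$ have strength at least $\sigma$.

By Lemma 3, a non-faint edge at a passing variable $x$ leads into $B_x$, since $O(\sqrt t)<t^{1/3}$. Following the paths of Lemma 4 from $u$ therefore shows that $S\subseteq W\setminus\{u,v\}$.

By the local Markov property, $P(X_u=e\mid X_S=s,X_v=b)$ is an average of $\theta_u(e\mid s,z)$ over configurations $z$ of the other parents. These numbers lie within a factor $\exp(d\sigma)$ of each other. Hence

$$\widehat{\mathrm{Dep}}_N(u,v\mid S)\le2d\sigma+t=n^{-\gamma/6+o(1)}<\varepsilon/2,$$

and the pair is not output.

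*Recall.* For a true edge $u$–$v$, define $W^*$ in the same way as $W$, but from the true blankets. This set has constant size and depends only on $G$.

If all proposals in $W^*$ are right, then $v\in B_u$, $W=W^*$, and every member of $W$ passes. The edge is then output unless $\mathrm{Dep}(u,v\mid S)\le\varepsilon$ for one of $O(1)$ fixed sets $S$. By (F4), that event has probability $O(\varepsilon)$.

Each wrong proposal lies in $W^*$ for only $O(1)$ edges. By Theorem 1, the expected number of edges lost in these two ways is $O(n^{1-\xi})$. Markov's inequality gives the claim.

*Time.* Step 1 takes time $O(n^2M)=O(n^{2+\gamma})$. Each pair needs $O(1)$ audits, and each audit takes time $O(n^kN)$. Finally, $h\le\log_q(3/\gamma)+1$, which gives the bound on the exponent. ■

### Proof of Theorem 3

*Turning one label into two columns.* Let $e(a,z)=q\cdot1[a=z]-1$ and $\rho=1/(4q)$. Define densities relative to the uniform law on $\mathbb Z_q^2$ by

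$$F_z(a,b)=(1+\rho\,e(a,z))(1+\rho\,e(b,z)),\qquad \bar F=\frac1q\sum_zF_z=1+\rho^2e(a,b).$$

Given an example $(\mathbf x,y)$, draw $(U,V')$ with density $2F_y-\bar F$. This is nonnegative because $2(1-\rho)^2>1+\rho^2q$. Then obtain $V$ by passing $V'$ through a channel $\Psi$. The channel is drawn once, uniformly among the $q\times q$ tables with entries at least $1/(2q)$.

In the null case, $(U,V')$ has density $\bar F$ and is independent of $\mathbf x$. So $U$ is uniform, and the table of $V$ given $U$ is $\Pi\Psi$, where $\Pi(a,b)=\rho^21[a=b]+(1-\rho^2)/q$. Since $\Pi$ is invertible, this table has bounded density. Call this smoothed component $U\to V$ a *pair*.

In the planted case, the density of $(U,V')$ given $\mathbf x$ is

$$\tfrac12(2F_{Z_S}-\bar F)+\tfrac12\bar F=F_{Z_S}.$$

So $U$ and $V$ are nonadjacent children of the $j$ columns in $S$. Call their tables $\theta_U^\circ$ and $\theta_V^\circ(\Psi)$. All entries of these tables are at least $1/(2q)$.

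*Gadgets.* Let $m=(q-1)q^j$, which is the dimension of such a table. Put $s=1/(\sqrt N\log n)$ and $p=s^m$.

A *gadget* has $j$ uniform parentless variables and two children of all of them. The tables of the two children are independent, and each is *special* with probability $p$.

- A special table is $\theta_U^\circ$ for the first child, or $\theta_V^\circ(\Psi)$ with a fresh $\Psi$ for the second. To it we add a uniform perturbation with zero row sums and entries in $[-s,s]$.
- A table that is not special is uniform among those with entries at least $1/(4q)$.

The special law has density $O(s^{-m})$ and weight $s^m$. So a gadget is smoothed, with a constant $\kappa_0(q,d)$ that does not depend on $n$.

*The reduction.* Start from the $\nu+2$ columns $\mathbf x,U,V$. Add $\nu$ independent pairs and $\nu'=\lfloor\alpha\nu/(4j)\rfloor$ independent gadgets, and permute all columns uniformly. For large $\nu$ there are $n\le4\nu$ columns. Generate $N$ records, run the learner, and report whether it outputs $U$–$V$. Generating the records takes time $O(\nu^2)$.

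*Null case.* For each permutation, the network is smoothed and has at least $n/4$ edges. It contains $\nu+1$ pairs, and its gadgets have at most $\alpha\nu/2$ edges in total. So the learner outputs at least $\alpha(\nu+1)/2$ pair edges in expectation. The pairs are exchangeable, and therefore $U$–$V$ is output with probability at least $\alpha/2$.

*Planted case.* Perturb $\theta_U^\circ$ and $\theta_V^\circ(\Psi)$ as in a special table. All entries are bounded below, so the KL divergence between the two laws of the dataset is $O(Ns^2)=o(1)$. After this change, $S\cup\{U,V\}$ is a gadget with both tables special.

Compare this network with the smoothed network in which all $\nu'+1$ gadgets are drawn from the gadget law. Because of the random permutation, the labelled DAG and its tables have the same law in both cases, given the number $Y$ of doubly special gadgets.

The two laws of $Y$ are $1+\mathrm{Bin}(\nu',p^2)$ and $\mathrm{Bin}(\nu'+1,p^2)$. Their likelihood ratio is $Y/((\nu'+1)p^2)$. So their total variation distance is at most

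$$\big((\nu'+1)p^2\big)^{-1/2}=n^{-(1-\gamma m)/2+o(1)}=o(1).$$

Here $U$–$V$ is a false edge, so it is output with probability at most $\alpha/4+o(1)$. The two cases are thus distinguished with advantage $\alpha/4-o(1)$, which proves (a).

*Statistical queries.* Let $S$ be uniformly random. Fix the randomness of the learner and the reduction, apart from that used within a record. Run the learner with exact null expectations as answers. This run does not depend on $S$.

Each query induces a function $\chi(\mathbf x,y)\in[-1,1]$. The planted law of an example has density $1+\frac12e(y,Z_S)$ relative to the null law. For different $S$, the functions $e(y,Z_S)$ are sums over disjoint sets of $q-1$ characters of $\mathbb Z_q^{\nu+1}$. They are therefore orthogonal, with squared norm $q-1$. Bessel's inequality gives

$$\sum_S(E_S\chi-E_{\rm null}\chi)^2\le(q-1)/4.$$

So at most $qN$ sets $S$ move the answer by more than $N^{-1/2}/2$. The perturbation of the two tables moves it by a further $O(s)\le N^{-1/2}/2$.

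Suppose that the learner makes $o(n^{j-\gamma})$ queries. Then, with probability $1-o(1)$, all the null answers are valid for the perturbed planted network. Let the oracle give the null answer whenever it is valid, and the exact answer otherwise. Conditional on the network, this is a valid randomized oracle. It makes the learner output the false edge $U$–$V$ with probability at least $\alpha/2-o(1)$.

The law of the network is within $o(1)$ of a mixture of smoothed networks. This contradicts the bound $\alpha/4$ and proves (b). ■

### Proof of Corollary 2

The upper bound is Theorem 2. Every $\alpha$-reliable learner has exponent at least 1, because it must sometimes write $\Omega(n)$ edges.

Let $j=\min\{d,\lfloor\log_q(1/\gamma)\rfloor-1\}$. Then $\gamma(q-1)q^j<1$. If $j\ge2$ and $aj>2$, Theorem 3(a) and the hypothesis force an exponent of at least $aj$. Otherwise $j$ is bounded in terms of $q$, and the exponent 1 gives the claimed lower bound. ■
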